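\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Cum}{Cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ct}{\mathbin{\lrcorner}}

\title{Concentration of measure\\ and an invariance principle for polynomials of a random vector,\\ with applications to Hanson--Wright forms and traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

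\begin{abstract}
Let $X\in\R^p$ be a random vector whose Lipschitz observations are exponentially concentrated. No independence or symmetry is assumed. For each degree $d$ and accuracy $\varepsilon$, we show that the law of $X$ determines $O(p)$ differential operators with constant coefficients that play the role of influences: a polynomial of degree at most $d$ and bounded Sobolev norm, on which all these operators are small, is distributed up to $\varepsilon$ as a polynomial of degree at most $d$ in Gaussian variables. If it is also annihilated by $O(p)$ further operators of order at least two, then $X$ can be replaced by the Gaussian vector with the same mean and covariance. This is a qualitative form, for concentrated vectors, of the invariance principle of Rotar' and of Mossel, O'Donnell and Oleszkiewicz. The count $O(p)$ is optimal, and its order does not grow with the degree. We obtain a central limit theorem for quadratic forms of small spectral norm outside $O(p)$ linear constraints, and another for the non-additive part of traces of polynomials in independent concentrated matrices. We also show that normalized polynomial maps whose coefficient tensors have vanishing flattenings send isotropic log-concave vectors to asymptotically log-concave ones.
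\end{abstract}

\section*{Introduction}

A concentration of measure hypothesis describes a random vector through the fluctuations of its Lipschitz observations, and leaves the dependence between its entries free. Louart and Couillet \cite{LC21} showed how such a hypothesis propagates through products. Like the inequalities of \cite{Lat06,AW15,Ada15}, their results bound the \emph{size} of the fluctuations of a product. In the statistical applications that motivate them, one also needs the \emph{law} of these fluctuations. For this they appeal to the central limit theorem for projections, and they note that its exceptional directions limit the argument (see also \cite{YLTL26}). We ask here about the products themselves: when is a polynomial of a concentrated vector distributed as if the data were Gaussian?

Quadratic forms already show the difficulty. Let $A$ be symmetric with Frobenius norm $\|A\|_F=1$. If $Z\sim\mathcal N(0,I_p)$, then $Z^TAZ$ is nearly normal as soon as the spectral norm $\|A\|$ is small. No such criterion can hold for all concentrated vectors. Indeed, conditioning $Z$ on an event of probability $1/2$ preserves concentration, and the event may be defined by the value of $Z^TAZ$. What can be hoped for is that a \emph{given} concentrated vector $X$ has few exceptions. We will see that, for centered $X$, there are matrices $V_1,\dots,V_N$ of unit Frobenius norm, with $N\le O(p)$, such that
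\[
\|A\|\ \text{ and }\ \max_{j\le N}|\tr(AV_j)|\ \text{ small}\qquad\Longrightarrow\qquad X^TAX\ \text{ nearly normal}.
\]
The number of exceptions is of order $p$, while the space of quadratic forms has dimension of order $p^2$.

\medskip

The central result, Theorem~\ref{the:main}, treats every fixed degree $d$ and allows limits that are not normal. It attaches to $X$ a list of $O(p)$ differential operators $\partial_v$ with constant coefficients. If a normalized polynomial $f$ makes all the $\partial_vf$ small, then $f(X)$ is close in law to a polynomial of degree at most $d$ in Gaussian variables. A second list of $O(p)$ operators, of order at least two, provides a substitute for multilinearity. When they also annihilate $f$, the law of $f(X)$ is close to that of $f(G)$, where $G$ is Gaussian with the mean and covariance of $X$.

For independent entries this is the invariance principle of \cite{Rot79,MOO10}, where the two lists are $\partial_1,\dots,\partial_p$ and $\partial_1^2,\dots,\partial_p^2$. Normal limits are treated in \cite{dJ90,NP05,Cha09}, and the possible limit laws in \cite{HMP24}. The extensions to dependent entries in \cite{Cha06,FKMW18} use exchangeability. For general concentrated or log-concave vectors, the classical results concern linear forms, either in most directions \cite{Sud78,Kla07,BCG20} or under symmetry assumptions \cite{MM07}. Bilinear forms in two independent log-concave vectors are studied in \cite{JLV20,Liu26}. We know of no earlier invariance principle for polynomials under concentration alone. In exchange for this generality, our lists are not explicit and the threshold of smallness comes from a compactness argument. Only our estimates on cumulants have explicit rates.

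\medskip

There are no independent coordinates to replace one at a time, so the proof does not follow Lindeberg's method. We expand moments into diagrams of cumulant tensors. A cumulant that joins two factors can be large on many polynomials, but in the end it only changes covariances. A cumulant that joins three factors or more is negligible unless it meets one of $O(p)$ fixed tensors. Moments do not determine the law of a Gaussian polynomial, so a second step is needed: we factor $f$ through \emph{flat} polynomials, whose coefficient tensors have small flattenings, and show that these are jointly normal.

The same tools give two results in which no list appears. For a flat polynomial of independent concentrated vectors, only the additive part can fail to be normal; this applies to traces of polynomials in independent concentrated matrices. For an isotropic log-concave vector, flat polynomials need not be normal, but their limit laws are log-concave.

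\medskip

We first fix the notation for tensors and diagrams \textbf{(I)} and derive bounds on cumulants from concentration \textbf{(II)}. We then estimate the diagrams and construct the list of operators \textbf{(III)}. The factorization through flat polynomials \textbf{(IV)} leads to the invariance principle \textbf{(V)}. We end with the central limit theorems \textbf{(VI)} and the log-concave case \textbf{(VII)}.

\section{Basics and notations for polynomials of concentrated vectors}

We use the notation of \cite{LC21} for concentration.

\begin{definition}
Given constants $q,K>0$, we write $X\propto\mathcal E_q$ if every $1$-Lipschitz function $\phi:\R^p\to\R$ satisfies
\[
\forall t>0:\qquad \mathbb P\big(|\phi(X)-\E\phi(X)|\ge t\big)\le Ke^{-(t/K)^q}.
\]
\end{definition}

Lipschitz images of a standard Gaussian vector satisfy this with $q=2$. Vectors with a Poincar\'e inequality satisfy it with $q=1$ \cite{GM83}. By the recently proved Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL26} and the references there), isotropic log-concave vectors have a universally bounded Poincar\'e constant, so they are covered as well.

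A tensor of order $k$ is an element $A\in(\R^p)^{\otimes k}$. We denote its Frobenius norm by $\|A\|_F$ and its symmetrization by $\Sym A$. A \emph{flattening} of $A$ is a matrix obtained by splitting its indices into two nonempty groups. We write $\|A\|_\flat$ for the largest spectral norm of a flattening, with $\|A\|_\flat=0$ if $k\le1$. If $v$ has order $m$, then $A\ct v$ is the contraction of $v$ with the first $m$ indices of $A$, and is zero if $m>k$. The contraction of two tensors $A,B$ along any set of indices has Frobenius norm at most $\|A\|_F\|B\|_F$. If some but not all indices of $B$ are contracted, the norm is at most $\|A\|_F\|B\|_\flat$.

For a polynomial $f$ on $\R^p$ and a tensor $v$ of order $m$, set
\[
\|f\|_X^2=\sum_{k\ge0}\|\E D^kf(X)\|_F^2,\qquad \|f\|_\flat=\max_k\|\E D^kf(X)\|_\flat,\qquad \partial_vf=\langle v,D^mf\rangle .
\]
For example, if $X$ is centered, $A$ is a symmetric matrix and $f(x)=\frac12(x^TAx-\E X^TAX)$, then $\|f\|_X=\|A\|_F$ and $\|f\|_\flat=\|A\|$. These are the two parameters of the Hanson--Wright inequality.

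The cumulant tensors $\kappa_s$ and the Wick (or Appell) tensors $W_k(x)$ of $X$ are the symmetric tensors defined by the formal series
\begin{equation}\label{eq:gen}
\Lambda(\xi)=\log\E e^{\langle\xi,X\rangle}=\sum_{s\ge1}\frac{\langle\kappa_s,\xi^{\otimes s}\rangle}{s!},\qquad
e^{\langle\xi,x\rangle-\Lambda(\xi)}=\sum_{k\ge0}\frac{\langle W_k(x),\xi^{\otimes k}\rangle}{k!}.
\end{equation}
For $A$ of order $k$, let $W[A]$ be the polynomial $x\mapsto\langle A,W_k(x)\rangle$. We add a superscript, as in $W^G$, when the reference vector is not $X$. One has $\E W_k(X)=0$ for $k\ge1$, and $\partial_vW[A]=\frac{k!}{(k-m)!}W[A\ct v]$ for symmetric $A$ and $m\le k$. Hence every polynomial can be written
\begin{equation}\label{eq:exp}
f=\sum_kW[A_k],\qquad A_k=\frac{\E D^kf(X)}{k!},\qquad\text{and then}\qquad \|\partial_vf\|_X^2=\sum_k(k!)^2\|A_k\ct v\|_F^2 .
\end{equation}
We call the $A_k$ the \emph{coefficients} of $f$.

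\begin{definition}[Diagrams]
Given tensors $A_1,\dots,A_\ell$ of positive orders, arrange their index positions in $\ell$ lines. A \emph{diagram} $\pi$ is a partition of these positions in which every block meets at least two lines. Each block $b$ carries the tensor $\kappa_{|b|}$, except that a block of size two may instead be marked to carry the identity matrix. The diagram is \emph{plain} if no block is marked. It is \emph{connected} if its blocks connect all the lines. Its value $\Gamma_\pi(A_1,\dots,A_\ell)$ is the full contraction of $A_1\otimes\dots\otimes A_\ell$ with the tensors carried by the blocks.
\end{definition}

We will use the classical diagram formulas (see \cite{GS86}). For $\ell\ge2$,
\begin{align}
\E\prod_{i=1}^\ell W[A_i](X)&=\sum_{\pi\text{ plain}}\Gamma_\pi(A_1,\dots,A_\ell),\label{eq:mom}\\
\Cum\big(W[A_1](X),\dots,W[A_\ell](X)\big)&=\sum_{\pi\text{ plain, connected}}\Gamma_\pi(A_1,\dots,A_\ell),\label{eq:cum}\\
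W[A]\,W[B]&=\sum_\sigma W[A\star_\sigma B].\label{eq:prod}
\end{align}
Here $\Cum$ is the joint cumulant. In \eqref{eq:prod}, $\sigma$ ranges over the families of disjoint blocks that each meet both lines, including the empty family, and $A\star_\sigma B$ is $A\otimes B$ contracted with the $\kappa_{|b|}$, $b\in\sigma$. Formulas \eqref{eq:mom} and \eqref{eq:prod} follow by comparing coefficients in
\[
\prod_ie^{\langle\xi_i,x\rangle-\Lambda(\xi_i)}=e^{\langle\sum_i\xi_i,x\rangle-\Lambda(\sum_i\xi_i)}\;e^{\Lambda(\sum_i\xi_i)-\sum_i\Lambda(\xi_i)},
\]
and \eqref{eq:cum} follows from \eqref{eq:mom} by grouping diagrams according to their connected components.

\section{Linear concentration of Wick tensors and control of the cumulants}

Products of concentrated vectors often retain only the concentration of their linear observations \cite{LC21}. A version of this property in terms of moments is all that we need.

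\begin{definition}
A random vector $\zeta$ in a Euclidean space is \emph{weakly bounded} if, for every $r\ge2$, one has $\|\langle\zeta,u\rangle\|_{L^r}\le C_r\|u\|$ for all deterministic $u$. The vector $X$ is \emph{regular} if every $W_k(X)$ is weakly bounded. The corresponding constants $C_{k,r}$ are its \emph{regularity constants}.
\end{definition}

From now on, constants may depend on the regularity constants (or on $q,K$), on the degree, on the diagram and on the moment considered. They never depend on the dimension.

If $\zeta$ is weakly bounded and $M$ is a matrix, Minkowski's inequality in $L^{r/2}$ gives $\big\|\|M\zeta\|\big\|_{L^r}\le C_r\|M\|_F$. By conditioning, it follows that \emph{a tensor product of independent weakly bounded vectors is weakly bounded}.

\begin{proposition}\label{pro:regular}
\begin{enumerate}
\item If $X\propto\mathcal E_q$, then $X$ is regular.
\item A concatenation of independent regular vectors with common constants is regular, with constants that do not depend on the number of vectors.
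\item If $X$ is regular and $L$ is a matrix with $\|L\|\le C$, then $LX$ is regular.
\end{enumerate}
\end{proposition}

The first point uses the idea of \cite{LC21,Ada15} of bounding the variations of a functional on a set of large probability.

\begin{proof}
1. Let $f$ have degree at most $k$ and set $V(x)=\sum_{j=1}^k\|D^jf(x)\|_F$. Taylor's formula gives
\[
|f(y)-f(x)|\le V(x)(1+\|y-x\|)^k .
\]
Let $m_f$ be a median of $f(X)$. The set $B=\{f\le m_f,\ V\le4\E V(X)\}$ has probability at least $1/4$. The function $d(\cdot,B)$ is $1$-Lipschitz and vanishes on $B$, so all moments of $d(X,B)$ are bounded. Moreover,
\[
(f(X)-m_f)_+\le4\,\E V(X)\,(1+d(X,B))^k .
\]
The same argument applies to $-f$, so $\|f(X)-\E f(X)\|_{L^r}\le C\,\E V(X)$. Now take $f=W[A]$ with $A$ symmetric of order $k\ge1$. Each entry of $D^jf$ is a multiple of the Wick polynomial of a slice of $A$ of order $k-j$. By induction on $k$, summing over the slices gives $\E\|D^jf(X)\|_F^2\le C\|A\|_F^2$.

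2. Let $X=(X_1,X_2,\dots)$ and let $A$ be symmetric of order $k\ge1$. The series \eqref{eq:gen} factorizes, so $W[A](X)=\sum_i\Delta_i$ with
\[
\Delta_i=\sum_{m=1}^k\binom km\big\langle A_{i,m},\,W^{X_i}_m(X_i)\otimes W^{X_{<i}}_{k-m}(X_{<i})\big\rangle .
\]
Here $A_{i,m}$ is the part of $A$ whose first $m$ indices belong to $X_i$ and whose other indices belong to $X_{<i}=(X_1,\dots,X_{i-1})$. These parts are disjoint. By induction on $k$ and independence, $\|\Delta_i\|_{L^r}^2\le C\sum_m\|A_{i,m}\|_F^2$. The $\Delta_i$ are martingale differences, so Burkholder's inequality gives $\|\sum_i\Delta_i\|_{L^r}^2\le C\sum_i\|\Delta_i\|_{L^r}^2\le C\|A\|_F^2$.

3. This follows from $W_k^{LX}(LX)=L^{\otimes k}W_k(X)$.
\end{proof}

In the rest of the article $X$ is regular. By \eqref{eq:exp}, $\|f(X)\|_{L^r}\le C\|f\|_X$. Applying this to the derivatives of $f$ shows that $\|f\|_X^2$ is equivalent to the squared Sobolev norm $\sum_k\E\|D^kf(X)\|_F^2$.

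The next lemma writes a cumulant as a moment of weakly bounded vectors. A representation in the same spirit is due to Good \cite{Goo75}.

\begin{lemma}\label{lem:rep}
Let $s=m_1+\dots+m_\ell$ with $\ell\ge2$ and all $m_i\ge1$. There are a random variable $|\theta|\le C$ and weakly bounded random tensors $\zeta_i$ of order $m_i$ such that
\[
\kappa_s=\E[\theta\,\zeta_1\otimes\dots\otimes\zeta_\ell].
\]
In particular, $\|\kappa_s\|_\flat\le C$ and $\|\kappa_s\|_F\le C\sqrt p$ for $s\ge2$.
\end{lemma}

\begin{proof}
For $t\in\{1,\dots,s\}$, let $Y_t$ be the sum of $t$ independent copies of $X$. It is regular by Proposition~\ref{pro:regular}, and its cumulants are the $t\kappa_j$. By \eqref{eq:mom}, the tensor
\[
\E\big[W^{Y_t}_{m_1}(Y_t)\otimes\dots\otimes W^{Y_t}_{m_\ell}(Y_t)\big]
\]
is a polynomial in $t$ of degree at most $s$, with no constant term. Its linear coefficient comes from the diagram with one block, and equals $\kappa_s$. By interpolation, $\kappa_s$ is a fixed linear combination of the values at $t=1,\dots,s$. Choosing $t$ uniformly at random gives the representation.

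The case $\ell=2$ and the Cauchy--Schwarz inequality bound every flattening. The flattening that isolates one index has rank at most $p$, which gives the Frobenius bound.
\end{proof}

The identity matrix has a representation of the same kind, namely $\E[Z\otimes Z]$ with $Z$ standard Gaussian. The bound on flattenings and \eqref{eq:prod} also give
\begin{equation}\label{eq:alg}
\|A\star_\sigma B\|_F\le C\|A\|_F\|B\|_F,\qquad \|fg\|_X\le C\|f\|_X\|g\|_X .
\end{equation}

\section{Control of the diagrams and construction of the influences}

We start with flat tensors. The proof reads a diagram as a product of operators, as is done for graphs of matrices in \cite{MS12}.\footnote{Networks of cumulant tensors are also used in \cite{FMPW26}, under a structural hypothesis on these tensors, to prove a local law.}

\begin{lemma}\label{lem:flat}
Let $\pi$ be a connected diagram with $\ell\ge3$ lines and at least two blocks. If $\|A_i\|_F\le1$ for all $i$, then $|\Gamma_\pi(A_1,\dots,A_\ell)|\le C\max_i\|A_i\|_\flat$.
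\end{lemma}

\begin{proof}
There are distinct blocks $b,b'$ and distinct lines $j,i,j'$ such that $b$ meets $j$ and $i$, while $b'$ meets $i$ and $j'$. This is clear if all blocks meet all lines. Otherwise, by connectedness, two blocks meet a common line $i$ without meeting the same set of lines. Name them so that $b'$ meets a line $j'$ that $b$ does not meet, and take for $j$ any line of $b$ other than $i$.

Put the lines and the blocks in a total order such that $j<b<i<b'<j'$ and every block lies between two lines that it meets. Regard each tensor as an operator from the indices it shares with earlier tensors to those it shares with later ones. Then $\Gamma_\pi$ is the product of these operators, each tensored with an identity. A block has norm at most $C$ by Lemma~\ref{lem:rep}. A line has norm at most $1$. Line $i$ has indices on both sides, so its norm is at most $\|A_i\|_\flat$.
\end{proof}

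We turn to the main estimate, which involves no flatness. Fix a diagram $\pi$ with $\ell$ lines and a block $b$ that meets lines $1$, $2$ and $3$. Let $H_i$ be the tensor space of the positions of line $i$ that lie in $b$, and $H_i'$ that of its other positions. A space with no position is $\R$. We regard a tensor placed on line $i$ as a linear map $H_i'\to H_i$.

\begin{proposition}\label{pro:packing}
Let $\tau>0$, and let $(A_1^j,\dots,A_\ell^j)$, $1\le j\le N$, be tuples of tensors of Frobenius norm at most $1$. If $\|(A_1^j)^TA_1^{j'}\|_F\le2\tau$ whenever $j\ne j'$, then
\[
\frac1N\sum_{j=1}^N|\Gamma_\pi(A_1^j,\dots,A_\ell^j)|\le C_\pi\Big(\sqrt{p/N}+\sqrt\tau\Big).
\]
\end{proposition}

\begin{proof}
Changing the signs of the $A_2^j$, we may assume that all the values are nonnegative. Apply Lemma~\ref{lem:rep}, with independent randomness, to each block other than $b$. The sum of the values becomes $\langle T,B\rangle$, where $T=\kappa_{|b|}\in H_1\otimes\dots\otimes H_\ell$ and
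\[
B=\sum_{j=1}^N\E\big[\theta\;A_1^j\zeta_1\otimes\dots\otimes A_\ell^j\zeta_\ell\big].
\]
Here $|\theta|\le C$, and each $\zeta_i\in H_i'$ is weakly bounded, being a tensor product of independent weakly bounded vectors.

The norm of $B$ may be large if the tensors on lines $2$ and $3$ accumulate in a few directions. We remove these directions gradually. For $i\in\{2,3\}$, let $M_i=\sum_jA_i^j(A_i^j)^T$, an operator on $H_i$ of trace at most $N$. Set $M_i=0$ for the other lines, and define
\[
P_t=e^{-tM_1}\otimes\dots\otimes e^{-tM_\ell},\qquad \omega(t)=\sum_{i=2,3}\tr\big(M_i^2e^{-2tM_i}\big).
\]
The function $\omega$ is nonincreasing and $\int_0^\infty\omega\le N$. In particular $\tau\omega(\tau)\le N$.

We expand $\|P_tB\|_F^2$ using an independent copy $(\tilde\theta,\tilde\zeta_1,\dots,\tilde\zeta_\ell)$. Each $\zeta_i\otimes\tilde\zeta_i$ is weakly bounded, so H\"older's inequality gives
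\[
\|P_tB\|_F^2\le C\sum_{j,j'}\prod_{i=1}^\ell a_i(j,j'),\qquad a_i(j,j')=\big\|(A_i^j)^Te^{-2tM_i}A_i^{j'}\big\|_F\le1 .
\]
For $j\ne j'$ we have $a_1(j,j')\le2\tau$. Also,
\[
\sum_{j,j'}\big(a_2(j,j')^2+a_3(j,j')^2\big)=\sum_{i=2,3}\tr\big(M_i^2e^{-4tM_i}\big)\le\omega(t).
\]
Separating the terms with $j=j'$, we obtain
\begin{equation}\label{eq:B}
\|P_tB\|_F^2\le C\big(N+\tau\omega(t)\big).
\end{equation}

Let $F(t)=\langle P_tT,P_tB\rangle$. Then $F'(t)=-2\sum_{i=2,3}\langle M_iP_tT,P_tB\rangle$, where $M_i$ acts on the factor $H_i$. By Lemma~\ref{lem:rep},
\[
\|M_iP_tT\|_F\le\|M_ie^{-tM_i}\|_F\,\|T\|_\flat\le C\sqrt{\omega(t)},\qquad \|P_\tau T\|_F\le C\sqrt p .
\]
With \eqref{eq:B} and the Cauchy--Schwarz inequality, this yields
\[
F(0)\le|F(\tau)|+\int_0^\tau|F'|\le C\sqrt{pN}+C\Big(\int_0^\tau\omega\Big)^{1/2}\Big(\int_0^\tau(N+\tau\omega)\Big)^{1/2}\le C\big(\sqrt{pN}+N\sqrt\tau\big).\qedhere
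\]
\end{proof}

The dimensions of the spaces $H_i$ play no role in this proof. The number $p$ enters only through $\|T\|_F^2$, which is why the list constructed next has linear size in every degree.

Given a finite set $S$ of tensors, we define the \emph{influence} of a symmetric tensor and of a polynomial by
\[
\Inf(A)=\max_{v\in S}\|A\ct v\|_F,\qquad \Inf(f)=\max_{v\in S}\|\partial_vf\|_X ,
\]
with the value $0$ if $S$ is empty.

\begin{theorem}[Construction of the influences]\label{the:list}
Let $X\in\R^p$ be regular, $d\ge1$ and $\delta\in(0,1]$. There is a set $S$ of at most $Cp\,\delta^{-2d-1}$ symmetric unit tensors, of orders between $1$ and $d$, with the following properties for tensors of Frobenius norm at most $1$.
\begin{enumerate}
\item[(a)] If $A_1$ is symmetric of order at most $d$, and some block of $\pi$ meets line $1$ and at least two other lines, then
\[
|\Gamma_\pi(A_1,\dots,A_\ell)|\le C_\pi\sqrt{\delta+\Inf(A_1)} .
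\]
\item[(b)] If $A,B$ are symmetric, the terms of \eqref{eq:prod} satisfy
\[
\Inf\big(\Sym(A\star_\sigma B)\big)\le C\big(\delta+\Inf(A)+\Inf(B)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) After renumbering, the block $b$ in question meets lines $1,2,3$. Enumerate the countably many pairs $(\pi,b)$ of this kind, in a way that does not depend on $X$. Fix $\tau>0$ and consider pair number $e\ge1$. Call a tuple \emph{bad} if its tensors have norm at most $1$, its first tensor is symmetric, and
\[
|\Gamma_\pi|>C_\pi(1+2^{e/2})\sqrt\tau,
\]
with the constant of Proposition~\ref{pro:packing}. A sequence of bad tuples that satisfies the hypothesis of that proposition, with repetitions allowed, has length at most $2^{-e}p/\tau$. Take such a sequence of maximal length.

For each of its members, choose an orthonormal eigenbasis of $\rho^j=A_1^j(A_1^j)^T$ and keep the eigenvectors whose eigenvalue exceeds $\tau^2$. There are at most $\tau^{-2}$ of them. They lie in the range of $A_1^j$, so they are symmetric tensors. Let $S_\tau$ collect these vectors over all $j$ and $e$. Then $|S_\tau|\le p\tau^{-3}$.

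By maximality, for every bad tuple there is a $j$ such that
\[
4\tau^2<\|A_1^TA_1^j\|_F^2=\tr\big(A_1A_1^T\rho^j\big)\le\tau^2+\max_{v\in S_\tau}\|A_1\ct v\|_F^2 .
\]
So a tuple with $\max_{v\in S_\tau}\|A_1\ct v\|_F\le\tau$ is not bad. Let $S_0$ be the union of the $S_\tau$ over $\tau\in\{\delta,2\delta,4\delta,\dots\}\cap(0,2)$. It has at most $2p\delta^{-3}$ elements. Property (a) holds for any set of unit tensors $S\supset S_0$: use the smallest of these $\tau$ that is at least $\Inf(A_1)$.

(b) For each $v\in S_0$ of order $m$ and each $1\le m'<m$, choose a singular value decomposition $v=\sum_is_i\,v_i'\otimes v_i''$ with $v_i'$ of order $m'$. Add to the set all the $v_i'$ with $s_i>\delta$. They are symmetric, and there are at most $\delta^{-2}$ of them. Repeat with the new tensors. The order decreases at each step, so the process ends with a set $S$ of size at most $C\delta^{-2(d-1)}|S_0|$.

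For $v\in S$, the tensor $\Sym(A\star_\sigma B)\ct v$ is an average of contractions of $v$ with free positions of $A$ and $B$. Consider one that uses $m'\ge1$ positions of $A$; if there are none, exchange $A$ and $B$. Contracting $v$ with $A$ alone gives a tensor of squared norm
\[
\sum_is_i^2\|A\ct v_i'\|_F^2\le\Inf(A)^2+\delta^2 ,
\]
because $\sum_is_i^2=1$ and $\sum_i\|A\ct v_i'\|_F^2\le1$. (If $m'=m$, the sum has the single term $v_1'=v$.) Contracting next with the blocks of $\sigma$, and finally with $B$, multiplies the norm by at most $C$.
\end{proof}

\begin{corollary}\label{cor:cum}
Let $\ell\ge3$, and let $f_1,\dots,f_\ell$ have degree at most $d$ and satisfy $\|f_i\|_X\le1$. With $S$ as in Theorem~\ref{the:list},
\[
\big|\Cum(f_1(X),\dots,f_\ell(X))\big|\le C_\ell\Big(\sqrt{\delta+\Inf(f_1)}+\max_i\|f_i\|_\flat\Big).
\]
\end{corollary}

\begin{proof}
Expand with \eqref{eq:exp} and \eqref{eq:cum}. Theorem~\ref{the:list}(a) bounds the diagrams with one block, and Lemma~\ref{lem:flat} bounds the others.
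\end{proof}

\section{Factorization through flat polynomials}\label{sec:fact}

A Gaussian polynomial can be approximated by a polynomial function of a few nearly normal ones \cite{Kan17,DS14}. We need such a decomposition for the Wick polynomials of $X$, with factors that keep a small influence.

We work with sequences. Let $X_n\in\R^{p_n}$ be regular with common constants, let $\delta_n\to0$, and let $S_n$ be given by Theorem~\ref{the:list} for a fixed $d$. We omit the index $n$ and take all limits along a fixed free ultrafilter. For $k\le d$, let $\mathcal H_k$ be the space of bounded sequences of symmetric tensors of order $k$, modulo those whose norm tends to zero. It is a Hilbert space for the scalar product $\lim\langle A,B\rangle$.

For $A$ symmetric of order $k$, let $J(A)$ be the largest Frobenius norm of a contraction of $A$ with $\kappa_s$ along $m$ indices, where $2\le m\le k$ and $m<s\le2d$. Set $J(A)=0$ if $k\le1$. When $X$ has independent entries, $J$ vanishes on tensors with zero diagonals. Both $\Inf$ and $J$ are seminorms bounded by $C\|\cdot\|_F$. Hence
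\[
\mathcal D_k=\{A\in\mathcal H_k:\lim\Inf(A)=0\},\qquad \mathcal D_k'=\{A\in\mathcal D_k:\lim J(A)=0\}
\]
are closed subspaces. In this section $\mathcal A$ stands for any one of the three families $\mathcal H$, $\mathcal D$, $\mathcal D'$.

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item If $A\in\mathcal A_k$ and $w\in\mathcal H_m$ with $m<k$, then $A\ct w\in\mathcal A_{k-m}$.
\item If $A\in\mathcal A_a$ and $B\in\mathcal A_b$ with $a+b\le d$, then every $\Sym(A\star_\sigma B)$ belongs to $\mathcal A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first point holds because contractions along disjoint sets of indices commute. The second follows from \eqref{eq:alg} for $\mathcal H$, and from Theorem~\ref{the:list}(b) for $\mathcal D$.

For $\mathcal D'$, contract $\kappa_s$ with $m\ge2$ free positions of $A\star_\sigma B$, where $m<s\le2d$. If at least two of these positions belong to $A$, we contract $\kappa_s$ with $A$ first and obtain the bound $CJ(A)\|B\|_F$. The same applies to $B$. In the remaining case, $m=2$, with one position in each tensor. The norm of the result is its scalar product with some tensor $A_3$ of norm at most $1$. This is the value of a diagram on the lines $A,B,A_3$, in which marked blocks join the remaining free positions of $A$ and $B$ to $A_3$. Since $s>2$, the block carrying $\kappa_s$ meets all three lines. The value tends to zero by Theorem~\ref{the:list}(a).
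\end{proof}

Let $\mathcal P_k$ be the space of sequences of polynomials of degree at most $k$ with coefficients in $\mathcal A$, with the seminorm $\lim\|f\|_X$. By Lemma~\ref{lem:stable} and \eqref{eq:alg}, multiplication is continuous from $\mathcal P_a\times\mathcal P_b$ to $\mathcal P_{a+b}$ when $a+b\le d$. A \emph{flat factor of weight} $k\ge1$ is a sequence $W[R]$ with $R\in\mathcal A_k$ and $\lim\|R\|_\flat=0$.

\begin{proposition}\label{pro:fact}
For every $f\in\mathcal P_d$ and $\eta>0$, there are flat factors $r_1,\dots,r_l$ and a polynomial $P$ that does not depend on $n$, such that
\[
\lim\|f-P(r_1,\dots,r_l)\|_X\le\eta .
\]
Every monomial of $P$ has total weight at most $d$. In particular $\deg P\le d$.
\end{proposition}

\begin{proof}
We show by induction on $k\le d$ that the products of flat factors of total weight at most $k$, including the empty product, span a dense subspace of $\mathcal P_k$. The case $k=0$ is clear.

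Let $\mathcal R_k\subset\mathcal A_k$ be the closed span of the tensors $\Sym(u\otimes w)$ with $u\in\mathcal A_a$, $w\in\mathcal A_{k-a}$ and $1\le a<k$. By \eqref{eq:prod} and Lemma~\ref{lem:stable},
\[
W[u\otimes w]-W[u]\,W[w]\in\mathcal P_{k-1}.
\]
The induction hypothesis and the continuity of multiplication show that $W[A]$ can be approximated for every $A\in\mathcal R_k$.

It remains to show that every $R\in\mathcal A_k$ orthogonal to $\mathcal R_k$ defines a flat factor. Let $s=\|R\|_\flat$ and suppose that $\lim s>0$. Choose unit singular vectors $u,w$ of a flattening that attains $s$. Their orders are constant on a set of the ultrafilter. Since $u=s^{-1}R\ct w$ and $w=s^{-1}R\ct u$, both are symmetric, and both belong to $\mathcal A$ by Lemma~\ref{lem:stable}. But $\lim\langle R,\Sym(u\otimes w)\rangle=\lim s>0$, a contradiction.
\end{proof}

\section{Invariance principle for polynomials of concentrated vectors}

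Let $d_W$ be the Wasserstein distance of order one between laws on $\R$. Let $\mathcal G_d$ be the set of laws of polynomials of degree at most $d$ in finitely many Gaussian variables. We denote by $G$ the Gaussian vector with the mean and covariance of $X$.

\begin{theorem}[Invariance principle]\label{the:main}
Let $X\in\R^p$ satisfy $X\propto\mathcal E_q$, or more generally let $X$ be regular. Fix $d\ge1$ and $\varepsilon>0$. There are constants $C,\delta>0$, depending only on $d$, $\varepsilon$ and the concentration (or regularity) constants, and two sets of symmetric unit tensors,
\[
S\ \text{ of orders in }\{1,\dots,d\},\qquad S'\ \text{ of orders in }\{2,\dots,d\},\qquad |S|+|S'|\le Cp,
\]
with the following property. Let $f$ be any polynomial of degree at most $d$ such that
\[
\|f\|_X\le1\qquad\text{and}\qquad\max_{v\in S}\|\partial_vf\|_X\le\delta .
\]
Then:
\begin{enumerate}
\item[(i)] the law of $f(X)$ is at distance $d_W$ at most $\varepsilon$ from $\mathcal G_d$;
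\item[(ii)] if $\partial_vf=0$ for all $v\in S'$, then $d_W\big(f(X),f(G)\big)\le\varepsilon$;
\item[(iii)] if $\|f\|_\flat\le\delta$, then $d_W\big(f(X),\mathcal N(\E f(X),\Var f(X))\big)\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\delta\in(0,1]$, take $S$ from Theorem~\ref{the:list}. For $2\le m\le d$ and $m<s\le2d$, flatten $\kappa_s$ into a $p^m\times p^{s-m}$ matrix, and put in $S'$ its left singular vectors with singular value larger than $\delta$. By Lemma~\ref{lem:rep} there are at most $Cp\delta^{-2}$ of them. Add the normalized tensors $\kappa_s/\|\kappa_s\|_F$, $3\le s\le d$, when they are defined.

It is enough to show that these sets work for some $\delta$ that does not depend on $X$. If not, there are sequences $X_n$, $f_n$ and $\delta_n\to0$ for which the same assertion fails for every $n$. We are then in the setting of Section~\ref{sec:fact}, and the coefficients of $f$ belong to $\mathcal D$.

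\emph{Assertion (iii).} By Corollary~\ref{cor:cum}, all cumulants of $f(X)$ of order at least three tend to zero. Its mean and variance are bounded. The method of moments gives a normal limit, possibly degenerate. The convergence holds in $d_W$ because the second moments are bounded. This is a contradiction.

\emph{Assertion (i).} Apply Proposition~\ref{pro:fact} with $\mathcal A=\mathcal D$, and write $r=(r_1,\dots,r_l)$. The flat factors have vanishing influence. By Corollary~\ref{cor:cum}, the vector $r(X)$ converges in moments, hence in law, to a centered Gaussian vector $g$. By uniform integrability, $P(r(X))\to P(g)$ in $d_W$. Therefore
\begin{equation}\label{eq:approx}
\lim d_W\big(f(X),P(g)\big)\le C\lim\|f-P(r)\|_X\le C\eta .
\end{equation}
The law of $P(g)$ belongs to $\mathcal G_d$, and $\eta$ is arbitrary. This is a contradiction.

\emph{Assertion (ii).} By \eqref{eq:exp}, the coefficients of $f$ satisfy $A_k\ct v=0$ for all $v\in S'$. The choice of $S'$ gives $J(A_k)\le\delta$. We can thus apply Proposition~\ref{pro:fact} with $\mathcal A=\mathcal D'$, and \eqref{eq:approx} still holds.

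The covariance $\kappa_2$ has bounded spectral norm, so $G$ is regular. Define a linear map on polynomials by
\[
\Phi\,W[A]=W^G[A].
\]
It satisfies $\|\Phi h\|_G=\|h\|_X$ and $\E(\Phi h)(G)=\E h(X)$. By \eqref{eq:gen}, for symmetric $A$ the difference $W[A]-W^G[A]$ is a linear combination of terms $W^G[A\ct(\kappa_{s_1}\otimes\dots\otimes\kappa_{s_j})]$ with $j\ge1$ and all $s_i\ge3$. These terms vanish for the coefficients of $f$, so $\Phi f=f$.

Now compare the product formula \eqref{eq:prod} for $X$ and for $G$, with $A,B$ in $\mathcal D'$. The terms in which all blocks have size two are the same. Any other term has a block of size at most $2d$ with at least two positions in one line. Its norm is at most $C(J(A)\|B\|_F+\|A\|_FJ(B))$, which tends to zero. Hence
\[
\lim\|\Phi(h_1h_2)-(\Phi h_1)(\Phi h_2)\|_G=0\qquad\text{for all }h_1,h_2\in\mathcal P_d .
\]
This has two consequences. First, the centered vectors $r(X)$ and $(\Phi r)(G)$ have the same limiting covariance. Second, by induction on the number of factors in a monomial,
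\[
\lim\|\Phi(P(r))-P(\Phi r)\|_G=0,\qquad\text{so that}\qquad\lim\|f-P(\Phi r)\|_G\le\eta .
\]
The cumulants of $(\Phi r)(G)$ of order at least three tend to zero: Lemma~\ref{lem:flat} applies to $G$, and the diagrams with one block vanish. So $(\Phi r)(G)$ converges to the same Gaussian vector $g$, and $\lim d_W(f(G),P(g))\le C\eta$. Together with \eqref{eq:approx}, this gives $\lim d_W(f(X),f(G))=0$, a contradiction.
\end{proof}

\begin{remark}[Comparison with the independent case]
Each equation $\partial_vf=0$ with $v$ of order at least two imposes $O(p^{d-2})$ linear conditions on $f$. The condition in (ii) thus defines a subspace of codimension $O(p^{d-1})$, as multilinearity does. The principle of \cite{MOO10} has a polynomial rate, which Theorem~\ref{the:main} does not provide. Our normalization is by $\|f\|_X$, the scale that appears in \cite{AW15}. For some laws the standard deviation of $f(X)$ is much smaller than $\|f\|_X$, and the theorem says nothing at that finer scale.
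\end{remark}

The next two examples use the inequality of Carbery and Wright \cite{CW01}: a nonzero Gaussian polynomial $P$ of degree at most $d$ satisfies $\mathbb P(|P|\le t\|P\|_{L^2})\le Cd\,t^{1/d}$. It implies that a law with an atom, other than a point mass, is at positive distance from $\mathcal G_d$.

\begin{example}[The size of $S$ is optimal]
Let $X_i=\max(Z_i,0)-\E\max(Z_i,0)$ with $Z\sim\mathcal N(0,I_p)$, so that $X\propto\mathcal E_2$. Let $\varepsilon_0>0$ be the distance from the law of $X_1$ to $\mathcal G_d$. Suppose that $|S|\le\varepsilon_0^2p/4$, and let $\Pi$ be the orthogonal projection on the span of the elements of order one. Some basis vector satisfies $\|\Pi e_i\|\le\varepsilon_0/2$. The form $f(x)=\langle e_i-\Pi e_i,x\rangle$ is annihilated by every $\partial_v$, $v\in S$, and $f(X)$ is within $\varepsilon_0/2$ of $X_i$ in $L^2$. So (i) fails for $\varepsilon<\varepsilon_0/2$.
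\end{example}

\begin{example}[Operators of every order are needed]
Let $2\le m\le d$ and $h(x)=n^{-1/2}\sum_{i=1}^nx_{i1}\cdots x_{im}$ on $\R^{nm}$. Let $X$ be a standard Gaussian vector conditioned on $\big||h|-1\big|\le a$, for a small constant $a>0$. For large $n$ this event has probability bounded below. Hence $X\propto\mathcal E_2$, and $X$ has a bounded density with respect to the Gaussian law. It follows that $\|h\|_X\le C$, and that $\|\partial_vh\|_X\le Cn^{-1/2}$ for every unit tensor $v$ of positive order different from $m$. Yet $h(X)$ is within $a$ of a symmetric random sign, so it stays away from $\mathcal G_d$. Unlike in the independent case, first-order influences are not enough.
\end{example}

\section{Central limit theorems for Hanson--Wright forms and traces}

We first record the statement announced in the introduction.

\begin{corollary}\label{cor:HW}
Let $X\propto\mathcal E_q$ be centered and let $\varepsilon>0$. There are $C,\delta>0$, depending only on $q,K,\varepsilon$, and symmetric matrices $V_1,\dots,V_N$ of unit Frobenius norm, with $N\le Cp$, such that the following holds. If $A$ is symmetric and
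\[
\|A\|_F\le1,\qquad\|A\|\le\delta,\qquad\max_j|\tr(AV_j)|\le\delta,
\]
then $X^TAX$ is within $\varepsilon$, in $d_W$, of the normal law with the same mean and variance. In particular, this conclusion holds for all but $Cp$ members of any orthonormal family of symmetric matrices of spectral norm at most $\delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{the:main}(iii), with accuracy $\varepsilon/2$, to $f(x)=\frac12(x^TAx-\E X^TAX)$. Let the $V_j$ be the elements of $S$ of order two. For $v$ of order one, $\|\partial_vf\|_X=\|Av\|\le\|A\|$. Finally, by Bessel's inequality each $V_j$ excludes at most $\delta^{-2}$ members of an orthonormal family.
\end{proof}

With some independence, the exceptions can be located. Two independent vectors are enough. We write $\Cum_\ell$ for the cumulant of order $\ell$ of a random variable.

\begin{theorem}\label{the:add}
Let $X=(X_1,\dots,X_m)$, where the $X_i$ are independent and each satisfies $X_i\propto\mathcal E_q$ with the same constants. Let $f$ have degree at most $d$, with $\E f(X)=0$ and $\|f\|_X\le1$. Set
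\[
f_i=\E[f(X)\mid X_i],\qquad g=f(X)-\sum_{i=1}^mf_i .
\]
Then for every $\ell\ge3$, with a constant that does not depend on $m$ or on the dimensions,
\[
|\Cum_\ell(g)|+\Big|\Cum_\ell(f(X))-\sum_{i=1}^m\Cum_\ell(f_i)\Big|\le C_\ell\|f\|_\flat .
\]
In particular, $d_W\big(g,\mathcal N(0,\Var g)\big)\to0$ when $\|f\|_\flat\to0$.
\end{theorem}

\begin{proof}
The vector $X$ is regular by Proposition~\ref{pro:regular}. Let $\Pi$ keep the entries of a tensor whose indices all belong to the same $X_i$, and set the others to zero. By \eqref{eq:gen}, the coefficients of $\sum_if_i$ are the $\Pi A_k$, so those of $g$ are the $A_k-\Pi A_k$. A flattening of $\Pi A$ is a direct sum of submatrices of the flattening of $A$. Thus $\Pi$ increases neither $\|\cdot\|_F$ nor $\|\cdot\|_\flat$.

By independence, $\Pi\kappa_s=\kappa_s$. A diagram with one block therefore vanishes as soon as one of its lines carries a coefficient of $g$. By Lemma~\ref{lem:flat}, every joint cumulant of order $\ell$ of $g$ and $\sum_if_i$ in which $g$ appears is at most $C_\ell\|f\|_\flat$ in absolute value. We conclude by multilinearity, the independence of the $f_i$ and the method of moments.
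\end{proof}

\begin{corollary}\label{cor:trace}
Fix a real noncommutative polynomial $P$ in $m$ matrices and their transposes. Let $X_1,\dots,X_m$ be independent $n\times n$ random matrices, with $X_i\propto\mathcal E_2$ for the Frobenius norm and $\|\E X_i\|\le O(\sqrt n)$. Set
\[
T=\tr P\Big(\frac{X_1}{\sqrt n},\dots,\frac{X_m}{\sqrt n}\Big),\qquad g=T-\E T-\sum_{i=1}^m\big(\E[T\mid X_i]-\E T\big).
\]
Then $\Var g\le O(1)$, the cumulants of $g$ of each order $\ell\ge3$ are $O(1/n)$, and $d_W(g,\mathcal N(0,\Var g))\to0$.
\end{corollary}

\begin{proof}
We show in Appendix~\ref{app} that $\|T-\E T\|_X\le C$ and $\|T\|_\flat\le C/n$. Theorem~\ref{the:add} then applies.
\end{proof}

Neither independent entries nor rotational invariance are required here. The additive part has to be removed: for $m=1$, conditioning a Gaussian matrix on the sign of its trace gives a concentrated matrix whose trace is not normal.

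\section{Log-concavity of the limit laws of flat polynomials}

Without a condition on influences, flat polynomials need not be normal. They still behave like linear forms in another respect. Linear maps preserve log-concavity, and flat polynomial maps preserve it in the limit.

\begin{theorem}\label{the:lc}
Let $X_n\in\R^{p_n}$ be log-concave with uniformly bounded Poincar\'e constants (by \cite{BKL26}, this holds if they are isotropic). Fix $d$ and $l$. Let $F_n=(f_{n,1},\dots,f_{n,l})$ have degree at most $d$, with $\|f_{n,i}\|_{X_n}\le1$ and $\|f_{n,i}\|_\flat\to0$. Then every weak limit point of the laws of $F_n(X_n)$ is log-concave.
\end{theorem}

We use two known facts about the quadratic Wasserstein distance $\mathcal W_2$. If $\mu$ has Poincar\'e constant $C_P$ and $h$ is a probability density with respect to $\mu$, then $\mathcal W_2^2(h\mu,\mu)\le2C_P\Var_\mu(h)$ \cite{Liu20}. If $\mu$ is log-concave, the relative entropy $H(\cdot\,|\,\mu)$ is convex along $\mathcal W_2$ geodesics \cite{McC97}.

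\begin{proof}
We omit $n$. The first step is to show that $F$ is nearly affine within bounded distance of a typical point. Let $R$ be a coefficient of some $f_i$, of order $k\ge2$, and let $2\le j\le k$. View $B=D^jW[R](X)$ as a $p\times p^{j-1}$ matrix. By \eqref{eq:mom}, $\E\tr((BB^T)^2)$ is a constant times a sum of values of diagrams with four lines, each carrying $R$. In all of them, marked blocks join the four lines in a cycle. Lemma~\ref{lem:flat} gives $\E\|B\|^4\le C\|R\|_\flat\to0$. By Taylor's formula,
\begin{equation}\label{eq:affine}
\|F(y)-F(x)-DF(x)(y-x)\|\le e(x)(1+\|y-x\|)^d,
\end{equation}
where $e(X)\to0$ in probability.

Pass to a subsequence along which $F(X)$ converges in law to $\nu$. Let $\mu$ be the law of $X$. Fix compact sets $K_0,K_1\subset\R^l$ of positive $\nu$-measure, as well as $t\in(0,1)$ and $a>0$. Write $K_t=(1-t)K_0+tK_1$, and define
\[
B_i=\{x:d(F(x),K_i)<a\}\quad(i=0,1),\qquad B_t=\{x:d(F(x),K_t)\le2a\}.
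\]
Let $\mu_i$ be $\mu$ conditioned on $B_i$, for $i=0,1$. Since $\liminf\mu(B_i)\ge\nu(K_i)>0$, these measures have bounded densities with respect to $\mu$. Hence $\mathcal W_2(\mu_0,\mu_1)$ is bounded.

Let $(Y_0,Y_1)$ be an optimal coupling of $\mu_0$ and $\mu_1$, and let $\mu_t$ be the law of $Y_t=(1-t)Y_0+tY_1$. The distance $\|Y_1-Y_0\|$ is bounded in probability, and $e(Y_0)\to0$ in probability. Applying \eqref{eq:affine} at $x=Y_0$, we get
\[
F(Y_t)-(1-t)F(Y_0)-tF(Y_1)\longrightarrow0\quad\text{in probability}.
\]
Thus $\alpha=\mu_t(B_t)\to1$. The data processing inequality and the convexity of the entropy give
\[
\alpha\log\frac{\alpha}{\mu(B_t)}+(1-\alpha)\log(1-\alpha)\le H(\mu_t|\mu)\le(1-t)\log\frac1{\mu(B_0)}+t\log\frac1{\mu(B_1)} .
\]
It follows that
\[
\nu\{y:d(y,K_t)\le2a\}\ge\limsup\mu(B_t)\ge\nu(K_0)^{1-t}\nu(K_1)^t .
\]
Letting $a\to0$ proves that $\nu$ is log-concave.
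\end{proof}

\begin{example}
If $X\in\R^p$ is isotropic and log-concave and $p\to\infty$, every limit law of $(\|X\|^2-p)/\sqrt p$ is log-concave. Indeed, $f(x)=(\|x\|^2-p)/(2\sqrt p)$ has $\|f\|_X=1$ and $\|f\|_\flat=p^{-1/2}$. More generally, Proposition~\ref{pro:fact} with $\mathcal A=\mathcal H$ approximates any normalized polynomial of bounded degree by a polynomial in flat factors, and these factors are jointly log-concave in the limit.
\end{example}

\section*{Conclusion}

Concentration constrains the laws of polynomials as well as their tails. In bounded degree, a normalized polynomial of a concentrated vector factors through flat ones. These factors are jointly normal in the limit when $O(p)$ fixed influences vanish, and they are jointly log-concave in the limit when the vector is isotropic and log-concave. Two questions are left open: whether $\delta$ in Theorem~\ref{the:main} can be taken polynomial in $\varepsilon$, and whether the lists $S$ and $S'$ can be computed efficiently from samples of $X$.

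\appendix

\section{Flatness of traces}\label{app}

We prove the two bounds used in Corollary~\ref{cor:trace}. Regard $T$ as a polynomial of degree at most $d$ in $x=(x_1,\dots,x_m)$, and set $\lambda(x)=1+\max_i\|x_i\|/\sqrt n$. Differentiating each monomial gives
\[
|DT(x)[h]|\le C\lambda(x)^d\|h\|_F,\qquad|D^2T(x)[h,h']|\le\frac Cn\lambda(x)^d\|h\|_F\|h'\|_F .
\]
Let $Z,Z'$ be independent standard Gaussian vectors, independent of $X$, and set $Y_s=X+s(Z+Z')$. The usual net argument for the spectral norm (see \cite[Section 3]{LC21}) shows that $\lambda(Y_s)$ has bounded moments for $1\le s\le d+1$.

Let $u,w$ be symmetric unit tensors of orders $a,b\ge1$. Define
\[
U=u\ct W^Z_{a-1}(Z),\qquad U'=w\ct W^{Z'}_{b-1}(Z').
\]
These vectors are independent, and $\E\|U\|_F^2$ and $\E\|U'\|_F^2$ are bounded. Gaussian integration by parts, $a-1$ times in $Z$ and, for the second identity, $b-1$ times in $Z'$, yields
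\begin{align*}
\langle\E D^aT(Y_s),u\rangle&=s^{1-a}\,\E\,DT(Y_s)[U],\\
\langle\E D^{a+b}T(Y_s),u\otimes w\rangle&=s^{2-a-b}\,\E\,D^2T(Y_s)[U,U'] .
\end{align*}
By the Cauchy--Schwarz inequality, for $s=1,\dots,d+1$ these quantities are bounded by $C$ and $C/n$ respectively. The left-hand sides are polynomials in $s$ of degree at most $d$, so the same bounds hold at $s=0$ by interpolation. Taking the supremum over $u$ and $w$ gives $\|T-\E T\|_X\le C$ and $\|T\|_\flat\le C/n$. \qed

\end{document}
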